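# The Exact Three-Way Trade-off Among Utility, Delay and Tracking Speed in Distributed Congestion Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum-based congestion controllers appear to offer any two of three goals: high utility, low delay and fast convergence. We ask whether such a trade-off binds every distributed algorithm. We study fluid networks with fixed routes and one round of local messages per slot. Link capacities drift with coherence time $T$, queues may hold $B$ slots' worth of data, and the utility gap is measured against the optimum for the current capacities.

For bounded-degree networks with smooth, strongly concave utilities, small $B$ and large $T$, we determine the best worst-case gap up to constant factors. It is $\Theta(\min\{T^{-2/3},B^{-4}T^{-2}\})$ when capacities change by at most $1/T$ per slot, and $\Theta(\min\{T^{-2/5},B^{-3}T^{-1}\})$ when they diffuse like random walks. The converse allows unlimited memory, message size and statistical knowledge. The upper bound is attained by Liu's Nesterovian weight update with a slow start, followed by an averaging stage for the smallest $B$. For weighted proportional fairness, an exponential variant attains the same law on arbitrary networks up to polylogarithmic factors, once $T$ exceeds a polylogarithm of the number of links.

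## 1. INTRODUCTION

In queue-length-based congestion control, each link charges a price proportional to its backlog. Data must therefore wait in a queue merely to keep the price at the right level. Liu [1] proposed to compute the price from the queue through Nesterov's recursion with momentum $\beta$. The backlog then shrinks by a factor of about $1-\beta$, while convergence slows as $\beta\uparrow1$. That paper summarizes its findings as a three-way trade-off among utility, delay and convergence speed.

This trade-off describes how one algorithm can be tuned. It leaves open whether another algorithm could meet all three goals and, if not, whether momentum gives the best compromise.

Settling this requires a suitable notion of speed. If convergence is required only once, an algorithm can use one rule during the transient and another afterwards. Speed matters in practice because the optimum keeps moving. We therefore measure it by the *coherence time* $T$ of the capacity variations that the algorithm must follow: over $\tau$ slots, a capacity moves by about $(\tau/T)^h$. The case $h=1$ is smooth drift, and $h=1/2$ is a random walk.

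A slot is one round of message exchange, so a delay target $B<1$ asks for queues below the bandwidth-delay product. We show that the trade-off is governed by

$$\varepsilon_h(B,T)\triangleq\min\left\{T^{-\frac{2h}{2+h}},\ \frac{1}{B^{2+2h}\,T^{2h}}\right\},\qquad h\in[\tfrac12,1].\tag{1}$$

All results concern fluid traffic on fixed routes and large $T$. Our contributions are the following:

- On bounded-degree networks with smooth, strongly concave utilities, the update of [1] with a slow start keeps every queue below $B$ in every slot. For $T^{-h/(2+h)}\le B\le1$, its gap is $O(\varepsilon_h(B,T))$. An averaging stage covers all smaller $B$, including $B=0$. The constants do not depend on the network size.
- For $B$ below a constant, every distributed algorithm has gap $\Omega(\varepsilon_h(B,T))$ on some ring network. Hence the three-way trade-off is unavoidable, and Nesterov's recursion is order-optimal. To our knowledge, this is the first tight joint bound on the three quantities over all distributed algorithms.
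- For weighted proportional fairness, we remove the degree and curvature assumptions at a polylogarithmic cost, by applying the same recursion to exponentiated queue lengths.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 contains the algorithm, the main theorems and their proofs. Section 5 treats arbitrary networks, and Section 6 concludes.

**Notation:** Vectors and matrices are in boldface, $\mathbf 1$ is the all-one vector, and $(\cdot)^+=\max\{0,\cdot\}$. The norm $\|\cdot\|$ is Euclidean. Inequalities and scalar functions apply to vectors entrywise.

## 2. RELATED WORK

**Utility, Delay and Convergence:** Under stationary fading, there are converse bounds relating cost or utility to delay [5, 6], and utility to convergence time [7]. Learning [8] and momentum [1, 2] have been used to improve delay and convergence together. With fixed capacities, proximal methods attain a vanishing gap with bounded queues [9, 10]. None of these works gives a converse that couples all three quantities. From [1] we take the weight update and the question. Its model has i.i.d. fading and MaxWeight scheduling, and we use none of its theorems.

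**Time-Varying Capacities:** Universal scheduling [11] handles arbitrary sample paths, with a backlog that grows as the gap shrinks. The closest converse is that of Goyal, Alizadeh and Anderson [12], who characterize the trade-off between underutilization and queueing delay on one time-varying link. Our exponents arise from the propagation of information between links, which a single link does not exhibit. Madden, Becker and Dall'Anese [13] bound the tracking error of first-order methods in terms of the condition number, without queues.

One can also track by restarting a static solver [14–17] every $\tau$ slots. For $h=1$, the required capacity margin adds $\tau/T$ to the solver's error. This gives a gap of $T^{-1/2}$ for a solver with error $1/\tau$, and $T^{-2/3}$ for one with error $1/\tau^2$. We show that $T^{-2/3}$ is optimal without queues, and that queues of less than one slot reduce the gap to as little as $O(T^{-2})$.

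**Borrowed Tools:** We write Nesterov's method in the three-sequence form of [19, 20]. Chain-shaped hard instances are standard for first-order and decentralized optimization [18, 21]. Our converse must also limit what an algorithm can earn by buffering, which it does by making the optimal prices nearly a martingale. Exponential functions of queue lengths go back at least to [22]. Our queue bounds use the idea behind Landau's inequality: a bounded trajectory with bounded acceleration has bounded velocity.

## 3. NETWORK MODEL AND PROBLEM FORMULATION

**Network model:** There are $M$ links and $F$ flows. The routing matrix $\mathbf A\in\{0,1\}^{M\times F}$ has between $1$ and $d$ ones in each row and each column. In slot $t=0,1,\ldots$, flow $f$ sends at rate $a_f[t]\in[0,3]$. As in [3, 4], this rate is applied to all links of its route, so the loads are $\mathbf y[t]=\mathbf A\mathbf a[t]$. The queues start empty and obey

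$$\mathbf q[t+1]=(\mathbf q[t]+\mathbf y[t]-\mathbf c[t])^+ .\tag{2}$$

**Capacities:** The process $\mathbf c[t]\in[\frac12,1]^M$ is exogenous. For $h\in[\frac12,1]$, we call it *$(T,h)$-regular* if, for all $l$, $t$ and $\tau$,

$$|c_l[t+1]-c_l[t]|\le T^{-h}\ \text{ a.s.},\qquad \mathbb E\,(c_l[t+\tau]-c_l[t])^2\le(\tau/T)^{2h}.\tag{3}$$

It is *strongly* regular if the second bound holds with $\max_l$ inside the expectation. For $h=1$, both notions reduce to the first bound. For $h=\frac12$, reflected random walks with steps $\pm T^{-1/2}$ are regular. Links may be arbitrarily correlated.

**Utilities:** Let $U(\mathbf a)=\sum_fU_f(a_f)$. Each $U_f$ is increasing and twice continuously differentiable, with

$$0<\phi\le-U_f''\le\Phi\ \text{ on }[0,3],\qquad U_f'(0)\le1.\tag{4}$$

The curvature condition is that of [1], and the last condition fixes the unit of utility. We take $\Phi\ge1$ without loss of generality.

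**Distributed algorithms:** Let $\mathrm{dist}(f,l)$ be the least $j$ for which there are flows $f=f_0,\ldots,f_j$ such that consecutive flows share a link and $f_j$ uses $l$. An algorithm is *distributed* if $a_f[t]$ is a function of shared randomness and of the values $c_l[s]$ with $s\le t-\mathrm{dist}(f,l)$. This covers every protocol in which flows and their links exchange one round of messages per slot. The algorithm may know the whole network and the law of $\mathbf c$.

**Problem formulation:** Let $U^*[t]=\max\{U(\mathbf a):\mathbf A\mathbf a\le\mathbf c[t]\}$. A central controller with instantaneous information earns $U^*[t]$ with empty queues. Define

$$\mathrm{Gap}=\limsup_{H\to\infty}\frac1{FH}\sum_{t<H}\mathbb E\{U^*[t]-U(\mathbf a[t])\},\qquad \mathrm{Delay}=\limsup_{t\to\infty}\frac1M\mathbb E\|\mathbf q[t]\|_1 .\tag{5}$$

We seek the smallest Gap that distributed algorithms can guarantee, over all such networks and all $(T,h)$-regular capacities, subject to $\mathrm{Delay}\le B$.

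## 4. THE THREE-WAY TRADE-OFF

Section 4.1 gives the algorithms and Section 4.2 states the results. Section 4.3 explains the exponents, and Section 4.4 contains the proofs.

### 4.1 The Algorithms

Throughout, $\rho\triangleq1-\beta$ and $\Delta\mathbf q[t]\triangleq\mathbf q[t+1]-\mathbf q[t]$.

**Algorithm 1: Nesterovian Congestion Control with a Slow Start.**

*Initialization:*

1. Choose $K>0$ and $\beta\in(0,1)$. Set $\mathbf w[-1]=K\mathbf 1$, $\mathbf w[0]=\beta K\mathbf 1$ and $\Delta\mathbf q[-1]=\mathbf 0$.

*Main Loop:*

2. Each flow sends at rate
$$a_f[t]=\arg\max_{a\in[0,3]}\{U_f(a)-a\,(\mathbf A^\top\mathbf w[t])_f/K\}.\tag{6}$$
3. Each link observes its own queue and sets
$$w_l[t+1]=w_l[t]+\Delta q_l[t]+\beta\big(w_l[t]+\Delta q_l[t]-w_l[t-1]-\Delta q_l[t-1]\big).\tag{7}$$

Equation (7) is the update of [1, Eq. (11)]. We omit its projection because the weights will stay nonnegative. The initial weights are high instead of zero, so that the rates start low.

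**Algorithm 2: Averaging for Empty Queues.**

1. Choose a window $m$. Run Algorithm 1 with virtual rates and virtual queues. In the first $m$ slots, every flow actually sends at rate $1/(2d)$.
2. For $t\ge m$, let $\bar{\mathbf a}[t]$ be the mean of the virtual rates over slots $t-m,\ldots,t-1$, and let $\bar{\mathbf y}[t]=\mathbf A\bar{\mathbf a}[t]$. Link $l$ announces $\chi_l=\min\{1,(c_l[t-1]-T^{-h})/\bar y_l[t]\}$.
3. Flow $f$ actually sends $\bar a_f[t]$ times the smallest $\chi_l$ on its route.

Both algorithms are distributed.

### 4.2 Main Theoretical Results

The first result bounds the queues on every sample path.

**THEOREM 1 (QUEUE LENGTH).** *There are constants $K_0\ge d^2/\phi$ and $C_0\ge1$, depending only on $d,\phi,\Phi$, with the following property. If $K\ge K_0$, $\rho K\le1$, and no capacity changes by more than $\rho/(2\Phi)$ in a slot, then Algorithm 1 satisfies*
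$$q_l[t]\le C_0(1-\beta)K\quad\text{for all }l,t.$$

The second result shows that the utility loss is quadratic in the capacity drift. It does not require the optimal prices to be unique or to move continuously.

**THEOREM 2 (UTILITY).** *If $K\ge d^2/\phi$, $\rho K\le1$, and the capacities are $(T,h)$-regular, then for every $H\ge1$ Algorithm 1 satisfies*
$$\frac1{FH}\sum_{t<H}\mathbb E\{U^*[t]-U(\mathbf a[t])\}\le\frac{16d}{K(1-\beta)^{2+2h}T^{2h}}+\frac{3d}{(1-\beta)H}.\tag{8}$$

The last term is the cost of the slow start. The third result applies to all algorithms.

**THEOREM 3 (CONVERSE).** *Let $u$ be a concave increasing utility that is three times continuously differentiable near $3/8$, with $u''(3/8)<0$. There are $b_u,c_u>0$ such that the following holds for all $h\in[\frac12,1]$, $T\ge64^5$ and $0\le B\le b_u$. There is a ring network with $d=2$, at most $T$ links and $U_f=u$ for all $f$, and a strongly $(T,h)$-regular capacity process, on which every distributed algorithm with $\mathrm{Delay}\le B$ has*
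$$\mathrm{Gap}\ge c_u\,\varepsilon_h(B,T).$$

Theorem 3 does not use (4) or the cap on rates, so it also covers $u=\ln$. The last result matches it.

**THEOREM 4 (THREE-WAY LAW).** *There are $C$ and $T_0$, depending only on $d,\phi,\Phi$, such that the following holds for $T\ge T_0$ and $0\le B\le1$. On every network of Section 3 with $(T,h)$-regular capacities, Algorithm 1 or Algorithm 2 keeps all queues at most $B$ at all times and has*
$$\mathrm{Gap}\le C\,\varepsilon_h(B,T).$$
*The choice of algorithm and parameters depends only on $d,\phi,\Phi,B,T,h$.*

### 4.3 Discussions

**1) The two regimes:** The two terms of (1) meet at $B_T\triangleq T^{-h/(2+h)}$, where both equal $B_T^2$. Below $B_T$, buffering improves the worst-case gap by at most a constant factor. Above it, the three quantities trade against one another as in Table 1.

**Table 1: The optimal worst-case trade-off, for small $B$ and large $T$.**

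| Capacities | $B_T$ | $B\le B_T$ | $B\ge B_T$ |
|---|---|---|---|
| Smooth drift ($h=1$) | $T^{-1/3}$ | $\mathrm{Gap}\asymp T^{-2/3}$ | $\mathrm{Gap}\cdot B^4\cdot T^2\asymp1$ |
| Random walk ($h=\frac12$) | $T^{-1/5}$ | $\mathrm{Gap}\asymp T^{-2/5}$ | $\mathrm{Gap}\cdot B^3\cdot T\asymp1$ |

**2) Where the exponents come from:** Take a chain of $r$ saturated links and perturb their capacities by $\pm\delta$ in alternation. The optimal rates move by about $r\delta$, and the optimal prices by about $r^2\delta$. News needs $r$ slots to cross the chain, and in that time $\delta$ reaches $(r/T)^h$. Uninformed flows therefore lose $(r\delta)^2$ per slot.

A buffer can recover utility by borrowing capacity when it is expensive and repaying when it is cheap. If prices are nearly a martingale, this earns only about $B(r^2\delta)^2/r$ per slot. The loss thus survives for $r\lesssim1/B$. Prices must also remain positive, which requires $r^2\delta\lesssim1$, that is, $r\lesssim1/B_T$. The largest admissible $r$ gives (1).

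**3) The role of momentum:** The optimal tuning keeps $K$ constant and takes $1-\beta\asymp B$. Without momentum, the weight is the queue length. A single flow on a link of capacity $c$ then has equilibrium queue $KU_f'(c)$, and this equilibrium is unstable for $K<1/(2\Phi)$. Lowering $K$ is therefore no substitute for raising $\beta$.

### 4.4 Proofs of the Main Theorems

We begin with a change of variables. Summing (7) over time gives $\mathbf w[t+1]=\beta\mathbf w[t]+(1+\beta)\mathbf q[t+1]-\beta\mathbf q[t]$. Put $\eta=1/(\rho K)$, $\mathbf z[t]=\eta\mathbf q[t]$ and $\mathbf x[0]=\mathbf 1$, and define

$$\mathbf x[t+1]=\beta\mathbf x[t]+\rho\mathbf z[t+1],\qquad\mathbf p[t]=\beta\mathbf x[t]+\rho\mathbf z[t].\tag{9}$$

Then

$$\mathbf p[t+1]=\beta\mathbf p[t]+\rho\big((1+\beta)\mathbf z[t+1]-\beta\mathbf z[t]\big).\tag{10}$$

Since $\mathbf p[0]=\beta\mathbf 1$, it follows that $\mathbf w[t]/K=\mathbf p[t]\ge\mathbf 0$ for all $t\ge0$.

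By (4), a flow's rate is a nonincreasing, $1/\phi$-Lipschitz function of its route price, and it vanishes at prices of $1$ or more. The map from link prices to loads is therefore $\Lambda$-Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_\infty$, where $\Lambda=d^2/\phi$.

#### Proof of Theorem 1

Define
$$\Gamma=2d/\phi+1,\qquad C_0=4+256\Gamma\Phi,\qquad\upsilon=\sqrt{32\Gamma/K},\qquad\zeta=\Lambda C_0/K.$$
Choose $K_0\ge\max\{\Lambda,4d\}$ so that $\upsilon\le1$ and $\zeta\le\upsilon/4$ for all $K\ge K_0$. Note that $\eta\ge1$ and $\rho\le1/(4d)$.

We prove $\|\mathbf z[t]\|_\infty\le C_0$ by induction. Assume it up to slot $t$, fix a link, and drop its index. Let $\tilde y[s]$ be the load it would carry at prices $\mathbf x[s]$, and let $b[s]=\eta(\tilde y[s]-c[s])$. For $s\le t$, both $\mathbf x[s]$ and $\mathbf z[s]$ lie in $[0,C_0]^M$. Hence $\|\mathbf p[s]-\mathbf x[s]\|_\infty\le\rho C_0$ and $\eta|y[s]-\tilde y[s]|\le\zeta$. By (2),

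$$b[s]-\zeta\le z[s+1]-z[s]\le(b[s]+\zeta)^+,\qquad s\le t.\tag{11}$$

*Step 1): Loads rise slowly.* Let $P$ be a route price under $\mathbf x[s]$. Under $\mathbf x[s+1]$ it is at least $\beta P$. If $P>2$, the rate stays zero. Otherwise the rate rises by at most $2\rho/\phi$. Including the change in capacity, we get
$$b[s+1]\le b[s]+\Gamma/K=b[s]+\upsilon^2/32 .$$

*Step 2): A long queue lowers the load.* Suppose $z[s+1]\ge2$. Each flow on the link then has a new price of at least $\beta P+2\rho\ge\min\{P,1\}+\rho$. Hence $\tilde y[s+1]\le\tilde y[s]$.

If also $\frac14\le\tilde y[s]\le2$, some flow on the link has its rate in $[\frac1{4d},2]$. By (4), this rate falls by at least $\rho/\Phi$. The capacity falls by at most $\rho/(2\Phi)$, so
$$b[s+1]\le b[s]-1/(2\Phi K).$$

*Step 3): $b[s]\le\upsilon$ for all $s\le t$.* Suppose $s$ is the first violation, and let $J=\lfloor16/\upsilon\rfloor\ge8/\upsilon$. Step 1 gives $b[s-j]\ge\upsilon/2$ for $0\le j\le\min\{J,s\}$. Since $b[0]<0$, we have $s>J$.

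Now (11) gives $z[s]\ge J\upsilon/4\ge2$. Also $0<b[s-1]\le\upsilon\le\eta$, so $\tilde y[s-1]\in[\frac12,2]$. Step 2 yields $b[s]<b[s-1]\le\upsilon$, a contradiction. In particular, $\tilde y[s]\le2$ for all $s\le t$.

*Step 4): The overshoot.* Let $s_0\le t$ be the last slot with $z[s_0]<2$. By Step 2, $\tilde y$ is nonincreasing on $[s_0,t]$. Consider $s=s_0+j\le t$. If $\tilde y[s]<\frac14$, then $b[s]\le-\eta/4\le-\zeta$. Otherwise Steps 2 and 3 give $b[s]\le\upsilon-j/(2\Phi K)$. By (11),
$$z[t+1]\le2+\sum_{j\ge0}\Big(2\upsilon-\frac j{2\Phi K}\Big)^+\le2+2\upsilon(1+4\upsilon\Phi K)\le C_0 .$$
This completes the induction. Since $\mathbf q=\rho K\mathbf z$, the theorem follows. □

#### Proof of Theorem 2

*Step 1): A time-averaged duality gap.* For a price vector $\mathbf v\ge\mathbf 0$, let
$$V(\mathbf v)=\sup_{\mathbf a}\{U(\mathbf a)-\langle\mathbf v,\mathbf A\mathbf a\rangle\},\qquad G_t(\mathbf v)=V(\mathbf v)+\langle\mathbf v,\mathbf c[t]\rangle-U^*[t].$$
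Weak duality gives $G_t\ge0$. Set $\mathbf c[s]=\mathbf c[0]$ for $s<0$, let $\pi_j=\frac\rho2(1-\frac\rho2)^j$, and define
$$\bar G_t=\sum_{j\ge0}\pi_jG_{t-j}\ge0,\qquad\mathbf e[t]=\mathbf c[t]-\sum_{j\ge0}\pi_j\mathbf c[t-j].$$
Since $\sum_j\pi_jj^2\le8/\rho^2$, condition (3) and two uses of Jensen's inequality give

$$\mathbb E\,e_l[t]^2\le\sum_j\pi_j(j/T)^{2h}\le8(\rho T)^{-2h}.\tag{12}$$

For strongly regular capacities, the same bound holds for $\mathbb E\|\mathbf e[t]\|_\infty^2$.

*Step 2): A drift inequality.* Denote the linearization error of $V$ by
$$R[t]=V(\mathbf x[t+1])-V(\mathbf p[t])+\langle\mathbf y[t],\mathbf x[t+1]-\mathbf p[t]\rangle .$$
Below, unmarked variables belong to slot $t$ and primed ones to slot $t+1$. We state the lemma for a general divergence so that Section 5 can reuse it.

**LEMMA 1 (DRIFT BOUND).** *Let nonnegative $\mathbf x,\mathbf z,\mathbf p$ obey (9), with $V(\mathbf x)$ finite, and let $\mathbf a$ attain $V(\mathbf p)$. Let $D\ge0$ be convex in its first argument, with $D(\mathbf z,\mathbf z)=0$. Suppose that, for some $\mu>0$, some $\epsilon_0\ge0$ and all $\mathbf v\ge\mathbf 0$,*
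$$\rho\langle\mathbf z'-\mathbf v,\mathbf c-\mathbf y\rangle+R\le\mu\big(D(\mathbf v,\mathbf z)-D(\mathbf v,\mathbf z')\big)+\rho\epsilon_0.\tag{13}$$
*Then $\Psi[t]\triangleq2\bar G_{t-1}(\mathbf x)+\mu D(\mathbf x,\mathbf z)+\mu D(\mathbf 0,\mathbf z)$ is nonnegative and satisfies*
$$U^*[t]-U(\mathbf a)\le\frac{\Psi[t]-\Psi[t+1]}\rho+2\langle\mathbf e,\mathbf x-\mathbf z'\rangle-\mu D(\mathbf x,\mathbf z')+2\epsilon_0.\tag{14}$$

*Proof.* Let $\ell=U^*[t]-U(\mathbf a)$ and $I=G_t(\mathbf x)-G_t(\mathbf x')$. The definitions of $R$ and $V$ give
$$G_t(\mathbf x')=-\ell+\langle\mathbf x',\mathbf c-\mathbf y\rangle+R,\qquad G_t(\mathbf x)\ge-\ell+\langle\mathbf x,\mathbf c-\mathbf y\rangle .$$
Subtract $\beta$ times the second relation from the first, and apply (13) with $\mathbf v=\mathbf 0$:

$$\rho\ell\le I-\rho G_t(\mathbf x)+\mu\big(D(\mathbf 0,\mathbf z)-D(\mathbf 0,\mathbf z')\big)+\rho\epsilon_0.\tag{15}$$

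Next subtract the second relation itself from the first, and apply (13) with $\mathbf v=\mathbf x$. Convexity gives $D(\mathbf x',\mathbf z')\le\beta D(\mathbf x,\mathbf z')$, so

$$-I\le\mu\big(D(\mathbf x,\mathbf z)-D(\mathbf x',\mathbf z')\big)-\mu\rho D(\mathbf x,\mathbf z')+\rho\epsilon_0.\tag{16}$$

Finally, $G_t-\bar G_t$ is affine with gradient $\mathbf e$. Also $\mathbf x-\mathbf x'=\rho(\mathbf x-\mathbf z')$ and $\bar G_t\le\bar G_{t-1}+\frac\rho2G_t$. Therefore

$$I\le\bar G_{t-1}(\mathbf x)-\bar G_t(\mathbf x')+\tfrac\rho2G_t(\mathbf x)+\rho\langle\mathbf e,\mathbf x-\mathbf z'\rangle.\tag{17}$$

Add (15), (16) and twice (17). Both $I$ and $G_t(\mathbf x)$ cancel, and division by $\rho$ gives (14). □

*Step 3): Application to Algorithm 1.* Take $D(\mathbf v,\mathbf z)=\frac12\|\mathbf v-\mathbf z\|^2$ and $\mu=\rho/\eta=\rho^2K\le1$. By (2), $\mathbf z'$ is the projection of $\mathbf z-\eta(\mathbf c-\mathbf y)$ onto the nonnegative orthant. Hence, for $\mathbf v\ge\mathbf 0$,
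$$\eta\langle\mathbf z'-\mathbf v,\mathbf c-\mathbf y\rangle\le D(\mathbf v,\mathbf z)-D(\mathbf v,\mathbf z')-D(\mathbf z',\mathbf z).$$
The gradient of $V$ is minus the load, so it is $\Lambda$-Lipschitz. Since $\mathbf x'-\mathbf p=\rho(\mathbf z'-\mathbf z)$ and $K\ge\Lambda$, we have $R\le\Lambda\rho^2D(\mathbf z',\mathbf z)\le\mu D(\mathbf z',\mathbf z)$. Thus (13) holds with $\epsilon_0=0$.

In (14), we have $2\langle\mathbf e,\mathbf x-\mathbf z'\rangle-\mu D(\mathbf x,\mathbf z')\le2\|\mathbf e\|^2/\mu$. Moreover $V(\mathbf 1)=U(\mathbf 0)\le U^*[0]$, so $\Psi[0]\le2M+\mu M/2\le3M$. Summing (14) over $t<H$ and using (12) and $M\le dF$ gives (8). □

#### Proof of Theorem 3

Let $r\le1/B_T$ be a positive multiple of $64$, to be chosen at the end. Put
$$n=8r+1,\qquad\Delta=\tfrac12r^{2+h}T^{-h}\le\tfrac12 .$$

*Step 1): The ring.* Flows and links are indexed by $0,\ldots,n-1$ modulo $n$. Flow $f$ uses links $f-1$ and $f$.

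The hypotheses imply $u'(3/8)>0$. Choose $\gamma\in(0,\frac18]$ and $\kappa>0$, depending only on $u$, with the following properties. On $\mathcal I=[\frac38-\gamma,\frac38+\gamma]$, the function $u$ is $C^3$ and $\kappa\le-u''\le2\kappa$. In addition, $2\kappa\gamma\le u'(3/8)$.

For $\xi\in[-1,1]$, define
$$\sigma_f=(-1)^f\,\frac{\min\{f,n-f,r\}}r,\qquad a^\circ_f(\xi)=\frac38+\frac{\gamma\xi\sigma_f}n,\qquad p^\circ_l(\xi)=\frac12\sum_{j=0}^{n-1}(-1)^ju'\big(a^\circ_{l-j}(\xi)\big).$$
Because $n$ is odd,

$$p^\circ_{f-1}(\xi)+p^\circ_f(\xi)=u'(a^\circ_f(\xi)).\tag{18}$$

We have $p^\circ_l(0)=u'(3/8)/2$ and $|(p^\circ_l)'|\le\kappa\gamma$. Hence $0\le p^\circ_l\le u'(3/8)$. The second derivative of $p^\circ_l$ is also bounded by a constant depending only on $u$.

The load of $\mathbf a^\circ(\xi)$ on link $l$ is $\frac34+\gamma\xi(\sigma_l+\sigma_{l+1})/n$. Here $|\sigma_l+\sigma_{l+1}|\le1/r$ for all $l$, and $\sigma_l+\sigma_{l+1}=0$ for $r\le l\le n-r-1$.

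*Step 2): The capacity process.* Let $\omega_0,\omega_1,\ldots$ be independent uniform signs. Set $\xi_0=0$ and
$$\xi_{k+1}=(1-\Delta^2)\xi_k+\tfrac12\omega_k\Delta(1-\xi_k^2).$$
Then $|\xi_k|\le1$ and $|\xi_{k+1}-\xi_k|\le\Delta$. Also $\mathbb E\xi_{k+1}^2\le(1-\Delta^2)\mathbb E\xi_k^2+\Delta^2/4$. It follows that $\mathbb E\xi_k^2\le\frac14$, and so $\mathbb E(1-\xi_k^2)^2\ge\frac9{16}$.

Let $\mathcal F_k$ be generated by the algorithm's randomness and $\omega_0,\ldots,\omega_{k-1}$. Taylor's formula gives a constant $C_u$ with

$$\big|\mathbb E\{p^\circ_l(\xi_{k+1})-p^\circ_l(\xi_k)\mid\mathcal F_k\}\big|\le C_u\Delta^2.\tag{19}$$

Block $k$ consists of the slots $t=kr+j$ with $0\le j<r$. In this block, set
$$X[t]=\xi_k+\min\{1,64j/r\}(\xi_{k+1}-\xi_k),\qquad\mathbf c[t]=\mathbf A\mathbf a^\circ(X[t]).$$
These capacities lie in $[\frac12,1]$, and $\|\mathbf c[t+\tau]-\mathbf c[t]\|_\infty\le|X[t+\tau]-X[t]|/(64r^2)$.

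We now check strong regularity. Since $X$ moves by at most $64\Delta/r$ per slot, for $\tau\le r$ we have, surely,
$$\|\mathbf c[t+\tau]-\mathbf c[t]\|_\infty\le(\Delta/r^2)(\tau/r)\le(\tau/T)^h .$$
For longer lags, split $\xi_{k+i}-\xi_k$ into its drift and martingale parts. Its $L^2$ norm is at most $\min\{2,\ i\Delta^2+\frac12\Delta\sqrt i\}\le2\Delta\sqrt i$. For $\tau\ge r$, the $L^2$ norm of $X[t+\tau]-X[t]$ is thus at most $2\Delta+2\Delta\sqrt{2\tau/r}\le5\Delta(\tau/r)^h$. The resulting bound on $\|\mathbf c[t+\tau]-\mathbf c[t]\|_\infty$ in $L^2$ is again below $(\tau/T)^h$.

*Step 3): Decomposing the loss.* Let $W(a,b)=u(b)+u'(b)(a-b)-u(a)\ge0$. For $t$ in block $k$, write $\hat{\mathbf a}=\mathbf a^\circ(\xi_{k+1})$. The vector $\mathbf a^\circ(X[t])$ is feasible and fills every link. Expanding $U$ around $\hat{\mathbf a}$ and using (18) gives

$$U^*[t]-U(\mathbf a[t])\ge\sum_fW(a_f[t],\hat a_f)-\sum_fW(a^\circ_f(X[t]),\hat a_f)+\langle\mathbf p^\circ(\xi_{k+1}),\mathbf c[t]-\mathbf y[t]\rangle.\tag{20}$$

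We bound the three terms per flow and per slot. Put $E_0=\kappa(\gamma\Delta/n)^2$.

*Step 4): Uninformed flows.* The flows with $2r\le f\le n-2r$ make up more than half of all flows. Each has $|\sigma_f|=1$ and is at distance at least $r$ from every link whose capacity varies. For these flows, $a_f[t]$ is $\mathcal F_k$-measurable throughout block $k$.

By concavity, $W(a,\hat a_f)\ge\frac\kappa2(\Pi a-\hat a_f)^2$, where $\Pi$ is the projection onto $\mathcal I$. Hence
$$\mathbb E\,W(a_f[t],\hat a_f)\ge\frac\kappa2\,\mathbb E\,\mathrm{Var}(\hat a_f\mid\mathcal F_k)=\frac{E_0}8\,\mathbb E(1-\xi_k^2)^2\ge\frac{9E_0}{128}.$$
The first sum in (20) therefore contributes at least $9E_0/256$.

Each summand of the second sum is at most $E_0$, and it vanishes outside the first $r/64$ slots of a block. This sum costs at most $4E_0/256$.

*Step 5): The gain from buffering.* By (2), $\mathbf c[t]-\mathbf y[t]\ge\mathbf q[t]-\mathbf q[t+1]$. The prices are nonnegative, so over $N$ blocks the last term of (20) sums to at least
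$$\sum_{k=1}^{N-1}\langle\mathbf p^\circ(\xi_{k+1})-\mathbf p^\circ(\xi_k),\mathbf q[kr]\rangle-\langle\mathbf p^\circ(\xi_N),\mathbf q[Nr]\rangle .$$
Since $\mathrm{Delay}\le B$, the boundary term has bounded expectation. The vector $\mathbf q[kr]$ is $\mathcal F_k$-measurable. By (19), the $k$-th summand thus has expectation at least $-C_u\Delta^2\,\mathbb E\|\mathbf q[kr]\|_1$.

Divide by $nNr$, let $N\to\infty$, and combine with Step 4. Using $n\le9r$, we obtain
$$\mathrm{Gap}\ge\frac{E_0}{64}-\frac{C_u\Delta^2B}r\ge\frac{\Delta^2}{r^2}\Big(\frac{\kappa\gamma^2}{64\cdot81}-C_uBr\Big).$$

Choose $b\in(0,1]$ with $C_ub\le\kappa\gamma^2/(128\cdot81)$, and put $b_u=b/64$. The hypotheses on $T$ and $B$ give $\min\{1/B_T,b/B\}\ge64$. Let $r$ be the largest multiple of $64$ not exceeding this minimum, so that $r$ is at least half of it. Then Gap is at least a constant times $\Delta^2/r^2=\frac14r^{2+2h}T^{-2h}$, which is at least a constant times $\varepsilon_h(B,T)$. Both constants depend only on $u$. □

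#### Proof of Theorem 4

Suppose first that $B\ge B_T$. Run Algorithm 1 with $K=K_0$ and $\rho=B/(C_0K_0)$. For $T\ge T_0$,
$$T^{-h}=B_T^{2+h}\le BT^{-3/10}\le\rho/(2\Phi).$$
Theorem 1 bounds the queues by $B$, and Theorem 2 gives $\mathrm{Gap}=O(B^{-2-2h}T^{-2h})$.

Now suppose that $B<B_T$. Run Algorithm 2 with $m=\lceil1/B_T\rceil$, tuning the virtual run for delay $B_T$ as above. For $t\ge m$, the actual load of link $l$ is at most $c_l[t-1]-T^{-h}\le c_l[t]$. Before that it is at most $\frac12$. The actual queues therefore stay empty.

The virtual queues are at most $B_T$, so $\bar y_l[t]\le\frac1m\sum_{j=1}^mc_l[t-j]+B_T/m$. With (3), this gives

$$\mathbb E\big(\bar y_l[t]-c_l[t-1]+T^{-h}\big)^+\le B_T/m+2(m/T)^h\le5B_T^2.\tag{21}$$

By concavity, averaging does not reduce the long-run utility. Each $U_f$ is $1$-Lipschitz, so scaling the rates loses at most $\sum_l\bar y_l[t](1-\chi_l)$. By (21), this has expectation at most $5MB_T^2$. The virtual run has gap $O(B_T^2)$, and hence so does Algorithm 2. □

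## 5. EXTENSION TO ARBITRARY NETWORKS

The constants above depend on the degree and on the curvature bounds. For weighted proportional fairness, both dependences can be removed.

Let $\mathbf A$ be any nonnegative matrix without a zero column. Scaling its rows allows links of very different sizes. Let $U(\mathbf a)=\sum_f\theta_f\ln a_f$, with $\theta_f>0$, $\sum_f\theta_f=1$ and no cap on the rates. Since the weights sum to one, we drop the factor $1/F$ from Gap.

**Algorithm 3: Nesterovian Control with Exponentiated Queues.**

1. Given $B,\epsilon\in(0,1]$, set
$$L=\Big\lceil2\ln\frac M{\epsilon B}\Big\rceil+40,\qquad\eta=\frac LB,\qquad\rho=\frac B{10^6L^4},\qquad\delta=\frac\epsilon{2M},\qquad\mathbf x[0]=4\cdot\mathbf 1.$$
2. Each link sets $z_l[t]=\delta e^{\eta q_l[t]}$ and computes its price by (9).
3. Each flow sends $a_f[t]=\theta_f/(\mathbf A^\top\mathbf p[t])_f$.

**THEOREM 5 (ARBITRARY NETWORKS).** *Suppose the capacities are strongly $(T,h)$-regular and $T^{-h}\le\rho$. Then Algorithm 3 keeps every queue at most $B$ at all times. For a universal constant $C$,*
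$$\mathrm{Gap}\le\epsilon+\frac{C\,L^{15}}{B^{2+2h}T^{2h}}.$$

We will apply Lemma 1 with the relative entropy $D(\mathbf v,\mathbf z)=\sum_l(v_l\ln(v_l/z_l)-v_l+z_l)$. It satisfies

$$D(\mathbf v,\mathbf z)\ge\sum_l\frac{(v_l-z_l)^2}{2\max\{v_l,z_l\}}\ge\frac{\|\mathbf v-\mathbf z\|_1^2}{2(\|\mathbf v\|_1+\|\mathbf z\|_1)}.\tag{22}$$

The difficulty is to bound $R$. Smoothness relative to entropy is not enough for acceleration in general [23]. Appendix A shows that the required bound nevertheless holds along the trajectory.

**PROPOSITION 1.** *If no capacity changes by more than $\rho$ in a slot, then for all $t$ Algorithm 3 satisfies*
$$\eta\mathbf q[t]\le L\mathbf 1,\qquad R[t]\le(\rho/\eta)\,D(\mathbf z[t+1],\mathbf z[t]),\qquad\|\mathbf z[t]\|_1=O(L^2).$$

*Proof of Theorem 5.* The queue bound is the first claim of Proposition 1.

By (2), $\ln\mathbf z'-\ln\mathbf z=-\eta(\mathbf c-\mathbf y)+\boldsymbol\nu$. Here $0\le\nu_l\le\eta$, and $\nu_l>0$ only if $z_l'=\delta$. For $\mathbf v\ge\mathbf 0$, it follows that
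$$\eta\langle\mathbf z'-\mathbf v,\mathbf c-\mathbf y\rangle=D(\mathbf v,\mathbf z)-D(\mathbf v,\mathbf z')-D(\mathbf z',\mathbf z)+\langle\mathbf z'-\mathbf v,\boldsymbol\nu\rangle,$$
and the last term is at most $\eta\delta M$. By Proposition 1, (13) holds with $\mu=\rho/\eta$ and $\epsilon_0=\epsilon/2$.

By (22),
$$2\langle\mathbf e,\mathbf x-\mathbf z'\rangle-\mu D(\mathbf x,\mathbf z')\le2(\|\mathbf x\|_1+\|\mathbf z'\|_1)\|\mathbf e\|_\infty^2/\mu .$$
Moreover, $\|\mathbf x[t]\|_1\le4M\beta^t+O(L^2)$. Averaging (14) and using (12) gives $\mathrm{Gap}\le\epsilon+O(L^2)(\eta/\rho)(\rho T)^{-2h}$. Substituting $\eta$ and $\rho$ completes the proof. □

For $B\ge B_T$, take $\epsilon=T^{-2}$. Then $L=O(\log MT)$, and $T^{-h}\le\rho$ holds once $T^{3/10}\ge10^6L^4$.

For $B<B_T$, use Algorithm 3 with delay $B_T$ as the virtual run of Algorithm 2, sending $\mathbf a[0]$ in the first $m$ slots. Scaling now loses at most
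$$\max_l\ln(1/\chi_l)\le4\max_l(\bar y_l[t]-c_l[t-1]+T^{-h})^+ .$$
By strong regularity and the computation in (21), this has expectation at most $20B_T^2$.

In both cases $\mathrm{Gap}=O(\log^{15}(MT)\,\varepsilon_h(B,T))$. For small $B$, Theorem 3 with $u=\ln$ matches this up to the logarithmic factor.

## 6. CONCLUSION

When convergence speed is read as tracking speed, the three-way trade-off described in [1] constrains every distributed congestion controller. For fluid traffic on fixed routes, small delay and large coherence time, we determined its worst-case order. Nesterov's recursion attains this order within constant factors on bounded-degree networks with smooth, strongly concave utilities. For proportional fairness on arbitrary networks, it does so within polylogarithmic factors.

The results are asymptotic, and we have not optimized the constants or the logarithmic exponents. They do not cover dynamic routing, MaxWeight scheduling, packet-level noise or fast i.i.d. fading. Finding the corresponding law in those settings remains open.

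## APPENDIX

### A. PROOF OF PROPOSITION 1

Let $k=180L$ and $\omega=\eta\rho=10^{-6}L^{-3}$. The parameters satisfy
$$18Lk^2\omega\le1,\qquad\beta^k\ge0.95,\qquad\eta\ge1,\qquad\rho\delta e^{L-1}\ge2 .$$
The last inequality follows from $e^{L/2}\ge L^4$ and $e^{L/2}\ge e^{20}M/(\epsilon B)$. The rate rule gives $y_l\le1/p_l$, and (9) gives $\mathbf p\ge\rho\mathbf z$. Define
$$Q_l=\eta q_l,\qquad b_l=\eta(y_l-c_l),\qquad r_f=\frac{(\mathbf A^\top\mathbf z)_f}{(\mathbf A^\top\mathbf p)_f},\qquad S_l=\sum_fA_{lf}a_fr_f ,$$
so that $Q_l[s+1]=(Q_l[s]+b_l[s])^+$.

Extend the trajectory to $s<0$ by $\mathbf c[s]=\mathbf c[0]$, $\mathbf q[s]=\mathbf 0$ and $\mathbf x[s]=(\delta+\beta^s(4-\delta))\mathbf 1$. At these times $\mathbf p\ge2\cdot\mathbf 1$, so the loads are at most $\frac12$. All recursions therefore hold for all integers $s$.

We show by induction on $t$ that, for every link and all $s\le t$,

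$$Q[s]\le L,\qquad b[s-1]\le1/k,\qquad Q[s]-Q[s-1]\ge-\tfrac14.\tag{23}$$

This holds for $t=0$. Assume it for $t$. For $s<t$ we then have $e^{-1/4}\mathbf z[s]\le\mathbf z[s+1]\le e^{1/k}\mathbf z[s]$, and (10) gives

$$\beta\mathbf p[s]+\tfrac\rho2\mathbf z[s]\le\mathbf p[s+1]\le\mathbf p[s]+2\rho\mathbf z[s].\tag{24}$$

We fix a link and drop its index in Steps 1–4.

*Step 1): $b[t]\le1/k$.* Suppose not, so that $y[t]>y_0\triangleq c[t]+1/(\eta k)$. Note that $y_0\le2$. By (24), $y[t-j]\ge\beta^jy[t]\ge y_0-2\rho j$. Since $c[t-j]\le c[t]+\rho j$,
$$b[t-j]\ge1/k-3\omega j\ge1/(2k),\qquad1\le j\le3Lk.$$
Summing gives $Q[t]\ge3L/2$, contradicting (23). In particular, $y[s]\le2$ for all $s\le t$.

*Step 2): A bound on $S$.* Let $s\le t$. Iterate the lower bound in (24) $k$ times, using $\mathbf z[s-i]\ge\mathbf z[s]/e$ for $i\le k$. This gives
$$\mathbf p[s]\ge\beta^k\mathbf p[s-k]+\tfrac{\rho k}6\mathbf z[s].$$
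Since $1/(1-x)\ge1+x$ for $x<1$, it follows that $a_f[s-k]\ge\beta^ka_f[s](1+\rho k\,r_f[s]/6)$. Summing over the flows of the link, we get
$$1/k\ge b[s-k]\ge b[s]-3\omega k+\omega kS[s]/7 .$$
Put $Y[s]=2/k-b[s]\ge1/k$. Since $3\omega k\le1/k$,

$$\omega S[s]\le7Y[s]/k.\tag{25}$$

*Step 3): Nonempty queues drain slowly.* For $s<t$, the upper bound in (24) gives $a_f[s+1]\ge a_f[s](1-2\rho r_f[s])$. With (25), this yields
$$Y[s+1]\le Y[s]+2\omega S[s]+\omega\le(1+15/k)Y[s].$$
Suppose $b[t]<-\frac14$. Then for $j\le k/15=12L$ we have $Y[t-j]\ge1/(4e)$, and hence $b[t-j]\le-\frac1{12}$. As $Q[t-12L]\le L$, this forces $Q[t]=0$. Consequently,

$$\text{either }\ b[t]\ge-\tfrac14\quad\text{or}\quad Q[t]=Q[t+1]=0.\tag{26}$$

In both cases $Q[t+1]-Q[t]\ge-\frac14$.

*Step 4): $Q[t+1]\le L$.* If $Q[t]\le L-1$, this follows from Step 1. Otherwise $p[t]\ge\rho\delta e^{L-1}\ge2$, so $y[t]\le\frac12$ and $b[t]\le0$. This completes the induction and proves the first claim.

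*Step 5): The linearization error.* Fix $t$. Call link $l$ *active* if $b_l[t]\ge-\frac14$. By (25), active links have $S_l\le\bar S\triangleq2/(k\omega)=O(L^2)$. By (26), all other links have $z_l=z_l'=\delta$.

Let $\Delta\mathbf z=\mathbf z'-\mathbf z$ and $\alpha_f=\rho(\mathbf A^\top\Delta\mathbf z)_f/(\mathbf A^\top\mathbf p)_f$. Since $|\Delta\mathbf z|\le\mathbf z/4$ and $\rho\mathbf z\le\mathbf p$, we have $|\alpha_f|\le\frac14$. The Cauchy–Schwarz inequality gives $(\mathbf A^\top\Delta\mathbf z)_f^2\le(\mathbf A^\top\mathbf z)_f\sum_lA_{lf}(\Delta z_l)^2/z_l$. Therefore, using (22),
$$R=\sum_f\theta_f\big(\alpha_f-\ln(1+\alpha_f)\big)\le\sum_f\theta_f\alpha_f^2\le\rho^2\sum_lS_l\frac{(\Delta z_l)^2}{z_l}\le4\rho^2\bar S\,D(\mathbf z',\mathbf z).$$
Since $4\rho^2\bar S=(8/k)(\rho/\eta)\le\rho/\eta$, the second claim follows.

*Step 6): The total price.* Let $\tilde{\mathbf z}$ be $\mathbf z$ with the inactive entries set to zero, and let $\tilde r_f=(\mathbf A^\top\tilde{\mathbf z})_f/(\mathbf A^\top\mathbf p)_f\le r_f$. Active links have $y_l\ge\frac14$. Hence
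$$\tfrac14\|\tilde{\mathbf z}\|_1\le\langle\tilde{\mathbf z},\mathbf y\rangle=\sum_f\theta_f\tilde r_f\le\Big(\sum_f\theta_f\tilde r_fr_f\Big)^{1/2}=\Big(\sum_l\tilde z_lS_l\Big)^{1/2}\le\big(\bar S\|\tilde{\mathbf z}\|_1\big)^{1/2}.$$
It follows that $\|\mathbf z\|_1\le16\bar S+\delta M=O(L^2)$, which is the third claim. □
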